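\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\cond}{\mathrm{cond}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}

\title{Nearly Linear Time Block Toeplitz Regression\\ and Kernel Autoregression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a subspace embedding theorem that preserves Toeplitz structure. Let $A$ be a block Toeplitz matrix with $n\times d$ blocks of size $p\times r$, where $n\ge d$, and let $\kappa$ be the condition number of $A^TA$. Multiplying every block by the same random matrix with $\tilde O(r\epsilon^{-2}\log\kappa)$ rows preserves $\|Ax\|$ for all $x$ up to a factor $1\pm\epsilon$. The factor $r\log\kappa$ is necessary. In particular, a time series of any dimension can be projected to polylogarithmic dimension while preserving the loss of every autoregressive model, even of order comparable to the length of the series.

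As a consequence, we solve block Toeplitz least squares to high accuracy in $npr+dr^\omega$ time, up to logarithmic factors, where $npr$ is the input size. We also solve kernel autoregression of every order $d$ in time nearly linear in $n$, for polynomial and Gaussian kernels. Earlier algorithms take time at least quadratic in $d$. Finally, we show that a kernel given as a black box requires $\tilde\Omega(nd)$ evaluations, so the algorithm of Shi and Woodruff is nearly optimal in that model.
\end{abstract}

\section{Introduction}
In least squares regression one is given a matrix $A$ with $d$ columns and a vector $b$, and seeks $\hat x$ with
\begin{align}\label{eqn:reg}
\|A\hat x-b\|\le(1+\epsilon)\min_x\|Ax-b\|.
\end{align}
Sketching solves this in time $O(\nnz(A))+\poly(d/\epsilon)$ \cite{CW13}. Following work on Vandermonde matrices \cite{ASW13}, Shi and Woodruff \cite{SW19} replaced $\nnz(A)$, up to logarithms, by the time $T(A)$ needed to multiply $A$ by a vector. Their main application is autoregression,
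\begin{align}\label{eqn:ar}
b_t=\sum_{i=1}^d b_{t-i}x_i+\epsilon_t,\qquad d<t\le n+d.
\end{align}
Here the $b_t$ may be scalars, vectors in $\R^p$, or images of such vectors under the feature map $\phi$ of a kernel \cite{KJ07}. The design matrix is block Toeplitz with $p\times1$ blocks. More generally, predicting from $r$ series observed in $p$ trials gives $p\times r$ blocks. We call $p$ the number of \emph{channels}.

Such a matrix is described by $O(npr)$ numbers, and $T(A)=\tilde O(npr)$. Neither of the two known approaches solves (\ref{eqn:reg}) this quickly. Row sampling and sketching \cite{SW19,ERNM22,MMMWZ22} produce an unstructured problem in $dr$ unknowns. Solving it costs $(dr)^\omega$, where $\omega$ is the exponent of matrix multiplication. Superfast solvers keep the structure, but depend on the displacement rank \cite{KKM79} of $A^TA$, which grows with the number of channels. The best bound for solving the normal equations is $\tilde O((p+r)^{\omega-1}dr)$ \cite{BJMS17,KN26}. When $r=1$ and $n=p=d$, the input has size $O(d^2)$, and both approaches take time $d^\omega$, as for a general matrix.

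The gap is wider for kernels, where the number of channels is huge or infinite. Shi and Woodruff obtain time $O(ndp+d^\omega)$ for general kernels, and $\tilde O(\nnz(A)+n+(pd^2+d^3)/\epsilon)$ for the quadratic kernel. The sketches of \cite{AKK20} handle higher degrees, but again produce an unstructured problem. These methods all take $\Omega(d^2)$ time, although the series consists of only $O(np)$ numbers. This leads to our question: \emph{can vector and kernel autoregression be solved in nearly linear time, with no additive term polynomial in $d$?}

{\bf Our Contributions.}
We show that they can. We count exact arithmetic operations, and $\tilde O$ hides powers of logarithms of the dimensions. We assume $n\ge d$. Some such assumption is needed, since every matrix is block Toeplitz with $n=1$. Below, $\kappa\ge2$ is a given bound on the condition number of $A^TA$. In the kernel results, $A$ includes the target as a column.
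\begin{itemize}
\item {\it A Structured Subspace Embedding (Theorems \ref{thm:embed} and \ref{thm:tight}):} There is an oblivious random matrix $S$ with $\tilde O(r\epsilon^{-2}\log\kappa)$ rows such that applying $S$ to every block of $A$ preserves all norms $\|Ax\|$ up to $1\pm\epsilon$. The result is again block Toeplitz. For $\kappa\le4^d$, one needs $\Omega(r\log\kappa)$ rows, even if $S$ may depend on $A$.

\item {\it Block Toeplitz Regression (Theorem \ref{thm:ls}):} For any $b$, we achieve (\ref{eqn:reg}) in time
$$\tilde O\big((npr+dr^\omega\log^{\omega-1}\kappa)\log(1/\epsilon)\big).$$
The term $dr^\omega$ is the cost of solving $d$ unrelated $r\times r$ systems, a task that already arises when $A$ is block circulant.

\item {\it Kernel Autoregression (Theorem \ref{thm:kernel}):} For every order $d<n$, we find a $(1+\epsilon)$-approximate solution for polynomial kernels of degree $q$ in time
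$$\Big(n+\sum_t\nnz(b_t)\Big)\cdot\poly(q,1/\epsilon,\log(np\kappa)).$$
For the Gaussian kernel on data of radius $R$, the time is $np\cdot\poly(\min(R,p),1/\epsilon,\log(np\kappa))$. Neither bound involves $d$.

\item {\it General Kernels (Theorem \ref{thm:lower}):} An algorithm that sees the data only through kernel evaluations needs $\Omega(nd/\log^5n)$ of them, even for a small constant $\epsilon$ and $\kappa=\poly(n)$. The algorithm of \cite{SW19} uses $O(nd)$.
\end{itemize}

{\bf Applications.}
For $r=1$, our solver handles $\min_x\sum_{i\le p}\|T_ix-c_i\|^2$ in nearly linear time, for arbitrary square or tall Toeplitz matrices $T_i$. This covers (\ref{eqn:ar}), multichannel deconvolution, and fitting one filter to many trials. General $r$ covers each equation of a vector autoregression with matrix coefficients. Our kernel algorithms take the series itself as the target, as in (\ref{eqn:ar}). We do not treat the arbitrary targets in feature space that \cite{SW19} allow for $q=2$.

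{\bf Our Techniques.}
Applying one projection to all blocks is a known way to keep Toeplitz or Hankel structure. It is used in system identification, with projections obtained from a truncated SVD \cite{KG16,MSKC21}. Random matrices of the form $I\otimes S$ were analyzed in \cite{EYRW15}, where their quality depends on a block coherence parameter. Our main step is to show that \emph{every} block Toeplitz matrix has small block coherence, in a suitable sense.

For a block circulant matrix this is easy, since the Fourier transform splits it into $n$ problems of dimension $r$. The difficulty lies at the two ends of the series, where a single block row can carry almost all of the leverage. We show that this forces an exponential condition number. For a series with only one end, the shift is a contraction in the norm $\|Ax\|$, and the leverage of the first block row is controlled by the volume it loses. In the Euclidean norm, the shift is an isometry on a subspace of codimension $r$. Comparing determinants bounds the leverage by $O(r\log\kappa)$.

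The same argument applies to every M\"obius transform of the shift, which gives a resolvent bound. Passing from resolvent bounds to bounds for all combinations of rows is the subject of the Weiss conjecture in control theory \cite{JP01}. Our Lemma \ref{lem:onesided} adapts an idea from that area, due to Zwart \cite{Zwa05}, which loses only a logarithm. Exponentially decaying windows then reduce a series with two ends to series with one end.

We prove the coherence bound in a form that lets $S$ act on just one tensor factor of the channel space. We can then sketch kernel features one factor at a time, as in \cite{AKK20}, while every intermediate dimension stays polylogarithmic in $d$.

\section{Fast Algorithms Based on Sketching the Channels}
Reversing the block columns turns a block Toeplitz matrix into a block Hankel matrix, and we use the latter form. Thus $A$ has block rows
$$A_t=[\Phi_t,\Phi_{t+1},\dots,\Phi_{t+d-1}],\qquad 0\le t<n,$$
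where $n\ge d$. We allow $\Phi_t\in\R^{ph\times r}$, with rows indexed by $[p]\times[h]$. The sketch acts only on the first index, and $h>1$ is needed only for kernels. For $y\in\C^h$, write $[y]=I_p\otimes y^T$. This is a $p\times ph$ matrix of norm $\|y\|$.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\cond(M)$ for the condition number of a positive definite $M$. We will use the inequality
\begin{align}\label{eqn:cs}
\Big\|\sum_jX_jW_j\Big\|_F^2\le\Big(\sum_j\|X_j\|_F^2\Big)\Big\|\sum_jW_j^*W_j\Big\|,
\end{align}
which is $\|XW\|_F\le\|X\|_F\|W\|$ for a block row $X$ and a block column $W$. It also holds for integrals.

{\bf Series with One End.}
Let $Z$ be the shift $(x_0,\dots,x_{N-1})\mapsto(0,x_0,\dots,x_{N-2})$ on $(\C^r)^N$. Then $I-Z^*Z$ is a projection of rank $r$. Let $B=[B_0,\dots,B_{N-1}]$ have blocks in $\R^{ph\times r}$, so that $BZ^t=[B_t,\dots,B_{N-1},0,\dots,0]$. For $\mu>0$, put
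\begin{align}\label{eqn:gamma}
\Gamma=\mu I+\sum_{t\ge0}(BZ^t)^*BZ^t,\qquad L=r\,(1+\ln\cond(\Gamma)).
\end{align}
Telescoping gives
\begin{align}\label{eqn:stein}
\Gamma-Z^*\Gamma Z=B^*B+\mu(I-Z^*Z)\succeq B^*B.
\end{align}

\begin{lemma}\label{lem:res}
Let $w\in\C$ with $|w|<1$, and let $R_w=(I-wZ)^{-1}$. Then $(1-|w|^2)\|BR_w\Gamma^{-1/2}\|_F^2\le L$.
\end{lemma}
\begin{proof}
Let $Z_w=(Z-\bar wI)R_w$ and $D=Nr$. For Hermitian $M$, expanding both products gives
$$(I-wZ)^*M(I-wZ)-(Z-\bar wI)^*M(Z-\bar wI)=(1-|w|^2)(M-Z^*MZ).$$
Therefore
\begin{align}\label{eqn:mobius}
M-Z_w^*MZ_w=(1-|w|^2)R_w^*(M-Z^*MZ)R_w.
\end{align}
Take $M=\Gamma$ and use (\ref{eqn:stein}). This shows that $K=\Gamma^{1/2}Z_w\Gamma^{-1/2}$ has singular values $1\ge s_1\ge\dots\ge s_D$, and that
\begin{align}\label{eqn:trace}
(1-|w|^2)\|BR_w\Gamma^{-1/2}\|_F^2\le\mathrm{tr}(I-K^*K)=\sum_{i=1}^D(1-s_i^2).
\end{align}

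Next take $M=I$ in (\ref{eqn:mobius}). Then $I-Z_w^*Z_w$ has rank $r$. Let the columns of $V\in\C^{D\times(D-r)}$ be an orthonormal basis of its kernel. The matrix $V'=Z_wV$ also has orthonormal columns, and $K\Gamma^{1/2}V=\Gamma^{1/2}V'$. The map $K$ multiplies $(D-r)$-dimensional volumes by at most $s_1\cdots s_{D-r}$. Let $\gamma_1\ge\dots\ge\gamma_D$ be the eigenvalues of $\Gamma$. By Cauchy interlacing,
$$\prod_{i\le D-r}s_i^2\ \ge\ \frac{\det(V'^*\Gamma V')}{\det(V^*\Gamma V)}\ \ge\ \frac{\gamma_{r+1}\cdots\gamma_D}{\gamma_1\cdots\gamma_{D-r}}\ =\ \frac{\gamma_{D-r+1}\cdots\gamma_D}{\gamma_1\cdots\gamma_r}\ \ge\ \cond(\Gamma)^{-r}.$$
Since $1-s^2\le\ln(1/s^2)$, the first $D-r$ terms in (\ref{eqn:trace}) sum to at most $r\ln\cond(\Gamma)$. The other $r$ terms are each at most $1$.
\end{proof}

Lemma \ref{lem:res} controls combinations of block rows with geometric coefficients. We now pass to arbitrary coefficients.

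\begin{lemma}\label{lem:onesided}
For all $y_0,\dots,y_{N-1}\in\R^h$,
$$\Big\|\sum_t[y_t]BZ^t\Gamma^{-1/2}\Big\|_F^2\le4e(1+\log_2N)\,L\sum_t\|y_t\|^2.$$
\end{lemma}
\begin{proof}
First suppose that $y_t=0$ unless $\ell\le t+1<2\ell$. Let $\rho^2=1-1/(2\ell)$, so that $\rho^{2t}\ge1/e$ on this range. Let $w$ be uniform on the circle $|w|=\rho$, and put
$$Y_w=\sum_t\frac{y_t}{(t+1)w^t},\qquad X_w=[Y_w]BR_w\Gamma^{-1/2},\qquad W_w=\Gamma^{1/2}R_w\Gamma^{-1/2}.$$
Since $R_w^2=\sum_t(t+1)w^tZ^t$, we have $\E\,X_wW_w=\sum_t[y_t]BZ^t\Gamma^{-1/2}$. Lemma \ref{lem:res} and Parseval's identity give
$$\E\|X_w\|_F^2\le2\ell L\;\E\|Y_w\|^2\le\frac{2eL}{\ell}\sum_t\|y_t\|^2.$$
By (\ref{eqn:stein}), $K_0=\Gamma^{1/2}Z\Gamma^{-1/2}$ is a contraction. Hence $\E\,W_w^*W_w=\sum_t\rho^{2t}(K_0^t)^*K_0^t\preceq2\ell I$. Now (\ref{eqn:cs}) gives the bound $4eL\sum_t\|y_t\|^2$.

In general, split the indices into at most $1+\log_2N$ such ranges, and apply the triangle and Cauchy--Schwarz inequalities.
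\end{proof}

{\bf Series with Two Ends.}
The next lemma is our coherence bound for an arbitrary block Hankel matrix.

\begin{lemma}\label{lem:coh}
Let $\lambda>0$, $G=A^TA+\lambda I$, and $\kappa\ge\max(2,\|A\|^2/\lambda)$. For all $y_0,\dots,y_{n-1}\in\R^h$,
$$\Big\|\sum_t[y_t]A_tG^{-1/2}\Big\|_F^2\le\beta\sum_t\|y_t\|^2,\qquad\text{where }\beta=O(r\log(n\kappa)\log(2n)).$$
\end{lemma}
\begin{proof}
Reversing the sequence $\Phi_t$ reverses both the block rows and the block columns of $A$. So, losing a constant factor, we may assume that $y_t=0$ for $t>n/2$. Set $\Phi_t=0$ for $t>n+d-2$, which defines $A_t$ for all $t\ge0$. Fewer than $n$ of the new block rows are nonzero. Each has norm at most $\|A_{n-1}\|\le\|A\|$.

Put
$$\Lambda=\ln(n^2\kappa),\quad\rho=e^{-\Lambda/n},\quad\ell=\lceil n/\Lambda\rceil,\quad N=2n,\quad\mu=\lambda\rho^{2n}/n.$$
Let $a$ range over the multiples of $\ell$ in $[0,n/2]$, of which there are at most $n$. Define
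$$B^{a}=[\Phi_a,\rho\Phi_{a+1},\dots,\rho^{N-1}\Phi_{a+N-1}],$$
and let $\Gamma_a$ and $L_a$ be given by (\ref{eqn:gamma}) with $B=B^a$. Then
$$\cond(\Gamma_a)\le1+N^2\|A\|^2/\mu\le1+4n^7\kappa^3,$$
so $L_a=O(r\log(n\kappa))$. Define $J:(\R^r)^d\to(\R^r)^N$ by $Jx=(x_0,\rho^{-1}x_1,\dots,\rho^{-(d-1)}x_{d-1},0,\dots,0)$. Then $B^aZ^tJ=\rho^tA_{a+t}$, and hence
$$J^T\Gamma_aJ=\mu J^TJ+\sum_{t\ge0}\rho^{2t}A_{a+t}^TA_{a+t}.$$

We sum this identity over $a$. The first term is at most $(\lambda/n)I$. The terms with $a+t\ge n$ have $\rho^{2t}\le\rho^n=1/(n^2\kappa)$, so for each $a$ they total at most $(\lambda/n)I$. Each original block row receives total weight at most $1/(1-\rho^{2\ell})\le2$. Therefore
\begin{align}\label{eqn:windows}
\sum_aJ^T\Gamma_aJ\preceq2G.
\end{align}

Now let $X_a=\sum_{0\le t<\ell}[\rho^{-t}y_{a+t}]B^aZ^t\Gamma_a^{-1/2}$ and $W_a=\Gamma_a^{1/2}JG^{-1/2}$. Then $\sum_aX_aW_a=\sum_t[y_t]A_tG^{-1/2}$. Since $\rho^{-t}\le e$ for $t<\ell$, Lemma \ref{lem:onesided} gives
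$$\sum_a\|X_a\|_F^2=O(r\log(n\kappa)\log(2n))\sum_t\|y_t\|^2.$$
By (\ref{eqn:windows}), $\|\sum_aW_a^TW_a\|\le2$. The lemma follows from (\ref{eqn:cs}).
\end{proof}

{\bf The Embedding.}
We use the subsampled randomized Hadamard transform, or SRHT (see \cite{AC09}). Pad $p$ to a power of two. Let $H$ be the $p\times p$ Hadamard matrix with entries $\pm1$, and let $\sigma\in\{\pm1\}^p$ be uniform. The matrix $S$ consists of $m$ independent uniformly chosen rows of $H\,\mathrm{diag}(\sigma)$, divided by $\sqrt m$. It satisfies $\E\,S^TS=I$ and can be applied in time $O(p\log p+m)$. Any one entry can be computed in time $O(\log p)$.

We need two inequalities from \cite[Theorems 1.4 and 1.5]{Tro12}.
\begin{enumerate}
\item[(i)] If $U_i$ are $d_1\times d_2$ matrices with $\|\sum U_iU_i^T\|\le\beta$ and $\|\sum U_i^TU_i\|\le\beta$, then $\Pr[\|\sum\sigma_iU_i\|\ge u]\le(d_1+d_2)e^{-u^2/(2\beta)}$.
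\item[(ii)] Let $Y$ be a random $D\times D$ matrix with $0\preceq Y\preceq uI$ and $\E Y\preceq I$. For $\epsilon\le1$, the mean of $m$ independent copies is within $\epsilon$ of $\E Y$ in norm, except with probability $2De^{-m\epsilon^2/(3u)}$.
\end{enumerate}

\begin{theorem}\label{thm:embed}
Let $A$ be block Hankel with $n\ge d$ and blocks $\Phi_t\in\R^{ph\times r}$. Let $\lambda>0$, $\kappa\ge\max(2,\|A\|^2/\lambda)$, and $0<\epsilon,\delta\le1/2$. Let $S$ be an SRHT with
$$m\ge C\epsilon^{-2}\,r\log(n\kappa)\log^3(nphr/\delta)$$
rows, where $C$ is an absolute constant. Let $\tilde A$ be the block Hankel matrix with blocks $(S\otimes I_h)\Phi_t$. With probability at least $1-\delta$,
\begin{align}\label{eqn:embed}
(1-\epsilon)(A^TA+\lambda I)\preceq\tilde A^T\tilde A+\lambda I\preceq(1+\epsilon)(A^TA+\lambda I).
\end{align}
\end{theorem}
\begin{proof}
Let $G=A^TA+\lambda I$. For $i\in[p]$, let $U_i$ be the $nh\times dr$ submatrix of $AG^{-1/2}$ formed by the rows with channel index $i$. Then $\sum_iU_i^TU_i=G^{-1/2}A^TAG^{-1/2}\preceq I$. For $y=(y_0,\dots,y_{n-1})$, the vector $y^TU_i$ is the $i$-th row of $\sum_t[y_t]A_tG^{-1/2}$. So Lemma \ref{lem:coh} says that $\|\sum_iU_iU_i^T\|\le\beta$. We may assume $\beta\ge1$.

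Let $X_j=\sum_iH_{ji}\sigma_iU_i$. By (i) and a union bound, with probability $1-\delta/2$ every $j$ has $\|X_j\|^2=O(\beta\log(nphr/\delta))$. Fix such a $\sigma$. Since $H^TH=pI$, the mean of $X_j^TX_j$ over all $j$ is $G^{-1/2}A^TAG^{-1/2}$. Its mean over the $m$ sampled indices is $G^{-1/2}\tilde A^T\tilde AG^{-1/2}$. By (ii), these differ by at most $\epsilon$ in norm with probability $1-\delta/2$.
\end{proof}

If $A$ has full column rank, taking $\lambda=\lambda_{\min}(A^TA)$ gives $\|\tilde Ax\|^2=(1\pm2\epsilon)\|Ax\|^2$ for all $x$. The dependence of $m$ on $r$ and $\kappa$ cannot be improved.

\begin{theorem}\label{thm:tight}
For all $r$ and $1\le k\le d\le n$, there are $A$ and $\lambda$, with $h=1$ and $\|A\|^2/\lambda\le4^k$, such that every matrix $S$ satisfying (\ref{eqn:embed}) with $\epsilon=1/4$ has at least $rk$ rows.
\end{theorem}
\begin{proof}
Let $\Phi_t=2^{-t}e_t\otimes I_r\in\R^{kr\times r}$ for $0\le t<k$, let $\Phi_t=0$ otherwise, and let $\lambda=4^{1-k}$. Only the first $k$ block columns of $A$ are nonzero, and we restrict to them. Then $M=A^TA$ is block diagonal, with $j$-th block $\sum_{t=j}^{k-1}4^{-t}I_r$. Hence $\lambda I\preceq M\preceq\frac43I$ and $Z^TMZ\preceq M/4$, where $Z$ is the shift with $N=k$.

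Let $\tilde M=\tilde A^T\tilde A$. By (\ref{eqn:embed}), $M/2\preceq\tilde M\preceq3M/2$. So $\tilde M-Z^T\tilde MZ\succeq M/8$ has rank $rk$. But this difference equals $\tilde A_0^T\tilde A_0$, whose rank is at most the number of rows of $S$.
\end{proof}

{\bf Solving the Sketched Problem.}
Let $Z_1$ be the $D\times D$ scalar shift. Suppose an invertible $M$ is given by $M-Z_1MZ_1^T=PQ^T$, with $P,Q\in\R^{D\times\alpha}$. Then a Las Vegas algorithm solves $Mx=c$ in time $\tilde O(\alpha^{\omega-1}D)$ \cite[Theorem 1]{BJMS17}. (For $\alpha>D$, form $M$ and use dense methods.)

\begin{lemma}\label{lem:solve}
Let $A$ be a vertical stack of $O(1)$ block Hankel matrices. Suppose each has $d$ block columns, between $d$ and $n$ block rows, and $m\times r$ blocks, where $m\ge r$. If $M=A^TA+\lambda I$ is invertible, then $Mx=c$ can be solved in time $\tilde O(nrm^{\omega-1})$.
\end{lemma}
\begin{proof}
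Displacements add, so consider one matrix with $n$ block rows. For $j,k\ge1$, the blocks of $M$ satisfy
$$M_{j,k}-M_{j-1,k-1}=\Phi_{n+j-1}^T\Phi_{n+k-1}-\Phi_{j-1}^T\Phi_{k-1}.$$
Order the unknowns so that the $d$ lags of each of the $r$ coordinates are consecutive. Then $M-Z_1MZ_1^T$ agrees with an explicitly factored matrix of rank at most $2m$, except in the $r$ rows and $r$ columns of lag $0$. Those rows and columns are determined by the first and last block columns of $M$. We compute these block columns by multiplying $r\times m$ and $m\times r$ polynomial matrices of degree $O(n)$, in time $\tilde O(nmr^{\omega-1})\le\tilde O(nrm^{\omega-1})$. Now apply the solver with $D=dr$ and $\alpha=O(m)$.
\end{proof}

{\bf Least Squares Regression.}
From now on $h=1$ unless stated otherwise. Since the number of channels barely affects $m$, we can shorten the series by creating more channels. Split the block rows of $A$ into consecutive groups of $d$, except that the last group has between $d$ and $2d-1$. Each group is block Hankel. Merge all groups except the last into one block Hankel matrix $A'$, by stacking their corresponding blocks. Let $A''$ be the last group. Then $[A';A'']$ is a row permutation of $A$, which we call its \emph{folding}. Both parts have fewer than $2d$ block rows, and together they are described by $O(npr)$ numbers.

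The algorithm starts from a sketched solution \cite{Sar06} and then uses the sketch as a preconditioner \cite{RT08}.

\begin{algorithm}[H]
\caption{Block Toeplitz Regression}
\begin{algorithmic}[1]
\State Fold $A$ into $[A';A'']$, and permute $b$ in the same way
\State Apply an SRHT with $m=\tilde O(r\log\kappa)$ rows to the blocks of each part, obtaining $\tilde A$ and $\tilde b$
\State Let $M=\tilde A^T\tilde A$, represented implicitly, and set $x\gets M^{-1}\tilde A^T\tilde b$
\State Repeat $O(\log(1/\epsilon))$ times: $x\gets x+\frac34M^{-1}A^T(b-Ax)$
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ls}
Let $A$ be block Toeplitz with $n\times d$ blocks of size $p\times r$, where $n\ge d$ and $\cond(A^TA)\le\kappa$. Given $\kappa\ge2$, any $b\in\R^{np}$, and $0<\epsilon\le1/2$, one can find $\hat x$ satisfying (\ref{eqn:reg}) with probability at least $9/10$ in time
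$$\tilde O\big((npr+dr^\omega\log^{\omega-1}\kappa)\log(1/\epsilon)\big).$$
\end{theorem}
\begin{proof}
Apply Theorem \ref{thm:embed} to $A'$ and $A''$, with $\lambda=\lambda_{\min}(A^TA)$, accuracy $1/6$, and $\delta=1/100$. The two errors total at most $\frac16(A^TA+2\lambda I)$. So $\frac12A^TA\preceq M\preceq\frac32A^TA$.

Let $x^*$ be optimal, let $\mathrm{OPT}=\|Ax^*-b\|$, and let $x^0$ be the vector from Step 3. Then $\tilde A(x^0-x^*)$ is an orthogonal projection of $\tilde b-\tilde Ax^*$, whose expected squared norm is $\mathrm{OPT}^2$. By Markov's inequality, $\|A(x^0-x^*)\|=O(\mathrm{OPT})$ except with probability $1/100$. The eigenvalues of $\frac34M^{-1}A^TA$ lie in $[1/2,3/2]$, so each iteration at least halves $\|A(x-x^*)\|$. Since $\|Ax-b\|^2=\mathrm{OPT}^2+\|A(x-x^*)\|^2$, the output satisfies (\ref{eqn:reg}).

Sketching takes time $\tilde O(npr+dmr)$. A product with $A$ or $A^T$ consists of $pr$ convolutions, and takes time $\tilde O(npr)$. By Lemma \ref{lem:solve}, each solve with $M$ takes time $\tilde O(drm^{\omega-1})$.
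\end{proof}

Removing $\kappa$ from this bound would require a nearly linear time algorithm for general least squares. Indeed, take any $V=[v_0,\dots,v_{d-1}]$ and $c$. Set $\Phi_t=\rho^tv_t$ for $t<d$ and $\Phi_t=0$ otherwise, and let $b=(c,0,\dots,0)$. Substitute $x_j=\rho^{-j}x'_j$. As $\rho\to0$, the problem tends to $\min\|Vx'-c\|$.

\section{Applications}
{\bf Vector Autoregression.}
For $b_t\in\R^p$, the design matrix of (\ref{eqn:ar}) has $r=1$. Theorem \ref{thm:ls} then gives time $\tilde O((np+d\log^{\omega-1}\kappa)\log(1/\epsilon))$ for every order $d\le n$. Ridge regression is a special case. Add one channel equal to $\sqrt\lambda$ in $\Phi_{d-1}$ and zero elsewhere, with target zero. This adds exactly $\lambda\|x\|^2$ to the objective.

{\bf Kernel Autoregression.}
Let $\mathsf k(u,v)=\langle\phi(u),\phi(v)\rangle$, let $b_1,\dots,b_{n+d}\in\R^p$, and assume $d<n$. Define
$$F(x)=\sum_{t=d+1}^{n+d}\Big\|\phi(b_t)-\sum_{i=1}^dx_i\phi(b_{t-i})\Big\|^2,\qquad F_\lambda(x)=F(x)+\lambda(1+\|x\|^2).$$
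Then $F(x)=\|\bar A(-x_d,\dots,-x_1,1)^T\|^2$, where $\bar A$ is the block Hankel matrix with $n$ block rows, $d+1$ columns, and blocks $\phi(b_t)$. Let $\nu=\max_t\mathsf k(b_t,b_t)$, so that $\nu\le\|\bar A\|^2\le n^2\nu$.

We minimize $F_\lambda$ for $\lambda=\nu/\kappa$, where $\kappa\ge2$ is any chosen number. This requires no assumption on the data. If $\kappa\ge\cond(\bar A^T\bar A)/\epsilon$, then $F\le F_\lambda\le(1+\epsilon)F$, so we obtain relative error for $F$ itself.

\begin{lemma}\label{lem:tensor}
Suppose each $\phi(b_t)\in(\R^P)^{\otimes q}$ is given as a sum of products $v_1\otimes\dots\otimes v_q$. Let $z$ be the total number of nonzero entries in all factors of all terms. With probability $9/10$, one can find $\hat x$ with $F_\lambda(\hat x)\le(1+\epsilon)\min_xF_\lambda(x)$ in time $(z+n+P)\cdot\poly(q,1/\epsilon,\log(nP\kappa))$.
\end{lemma}
\begin{proof}
Let $S_1\in\R^{m\times P}$ and $S_2,\dots,S_q\in\R^{m\times mP}$ be independent SRHTs. In step $j$, apply $S_j\otimes I_h$, with $h=P^{q-j}$, to every element of the current series. Afterwards the series lies in $\R^m\otimes(\R^P)^{\otimes(q-j)}$.

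At each step, condition on the earlier ones and use Theorem \ref{thm:embed} with accuracy $\epsilon/(10q)$ and $\delta=1/(100q)$. As long as the earlier steps succeeded, the current Hankel matrix has squared norm $O(n^2\kappa\lambda)$. Since $\log h\le q\log P$, it suffices to take $m=\poly(q,1/\epsilon,\log(nP\kappa))$. The final series lies in $\R^m$, and it preserves $F_\lambda(x)$ for all $x$ up to a factor $1\pm\epsilon/3$.

The intermediate series need not be formed. The image of $v_1\otimes\dots\otimes v_q$ is $u_q$, where $u_1=S_1v_1$ and $u_j=S_j(u_{j-1}\otimes v_j)$. Step $j$ takes time $O(m^2\nnz(v_j)\log(mP))$, and we add the images of the terms. Finally, Lemma \ref{lem:solve} minimizes the sketched objective in time $\tilde O(nm^{\omega-1})$.
\end{proof}

\begin{theorem}\label{thm:kernel}
Let $d<n$, $0<\epsilon\le1/2$, $\kappa\ge2$, and $\lambda=\nu/\kappa$. With probability $9/10$, one can find $\hat x$ with $F_\lambda(\hat x)\le(1+\epsilon)\min_xF_\lambda(x)$ in the following times.
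\begin{enumerate}
\item[(a)] For $\mathsf k(u,v)=\sum_{a=0}^qc_a\langle u,v\rangle^a$ with all $c_a\ge0$, the time is
$$\Big(n+\sum_t\nnz(b_t)\Big)\cdot\poly(q,1/\epsilon,\log(np\kappa)).$$
\item[(b)] For $\mathsf k(u,v)=e^{-\|u-v\|^2/2}$ and $R=\max_t\|b_t\|$, the time is
$$np\cdot\poly(\min(R,p),1/\epsilon,\log(np\kappa)).$$
\end{enumerate}
\end{theorem}
\begin{proof}
For (a), delete unused coordinates and add a new basis vector $e_0$. Apply Lemma \ref{lem:tensor} to $\phi(u)=\sum_a\sqrt{c_a}\,u^{\otimes a}\otimes e_0^{\otimes(q-a)}$.

For (b), changing each kernel value by at most $\eta$ changes $F(x)$ by at most $n\eta(1+\|x\|_1)^2\le n^2\eta(1+\|x\|^2)$. Here $\nu=1$. So, after rescaling $\epsilon$, it suffices to give features accurate to $\eta=\epsilon/(n^2\kappa)$. We use the cheaper of two constructions.

The first is the Taylor expansion of \cite{CKS11}. Take the features from (a) with $c_a=1/a!$ and $q=O(R^2+\log(1/\eta))$, and multiply them by $e^{-\|u\|^2/2}$. The error is at most $\sum_{a>q}R^{2a}/a!\le\eta$.

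For the second, the kernel is a product over the $p$ coordinates of
$$e^{-(u_i-v_i)^2/2}=\sqrt{2/\pi}\int_\R e^{-(\xi-u_i)^2}e^{-(\xi-v_i)^2}\,d\xi.$$
Replace the integral by its Riemann sum on the grid $\ell^{-1}\mathbb Z$, and set $e^{-(\xi-u_i)^2}$ to zero when $|\xi-u_i|>\ell$, and likewise for $v_i$. By Poisson summation and the Gaussian tail bound, the error is $O(e^{-\ell^2})$. So $\ell^2=O(\log(p/\eta))$ suffices. Each feature is now a product of $p$ vectors with $O(\ell^2)$ nonzero entries each. Only $P=O(n\ell^2)$ grid points occur in each coordinate, and Lemma \ref{lem:tensor} applies with $q=p$.
\end{proof}

{\bf General Kernels.}
Theorem \ref{thm:kernel} uses the form of the kernel, and we now show that this is necessary. Kernel query lower bounds for other problems appear in \cite{CMS15,FWY19}. Our instance is a series that almost satisfies a recurrence. The best model is decided by a perturbation at two adjacent times. Noise hides this perturbation unless $\tilde\Omega(d)$ entries in those two rows of the kernel matrix are read.

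\begin{theorem}\label{thm:lower}
Let $C\log^5n\le d\le n/4$ for a sufficiently large constant $C$. Suppose a randomized algorithm accesses the data only by adaptively querying entries of the kernel matrix, which may be any positive semidefinite matrix. If it returns $\hat x$ with $F(\hat x)\le\frac32\min_xF(x)$ with probability $2/3$, then it makes $\Omega(nd/\log^5n)$ queries in the worst case. This holds even under the promise $\cond(\bar A^T\bar A)=O(n^{12})$.
\end{theorem}
\begin{proof}
\emph{The instance.} Let $N=n+d$, $k=\lfloor cd/\log n\rfloor$, and $s=\lfloor ck/\log^4n\rfloor$, for a small constant $c$. By the restricted isometry property of subsampled Fourier matrices \cite{RV08}, there are angles $\theta_1,\dots,\theta_k$ with the following property. The matrix $\Psi\in\R^{2k\times N}$ with columns $k^{-1/2}(\cos t\theta_j,\sin t\theta_j)_{j\le k}$, for $1\le t\le N$, satisfies $\|\Psi y\|\ge\|y\|/2$ for all $s$-sparse $y$.

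Let $E\in\R^{2k\times N}$ have independent standard Gaussian entries. Choose $u\in\{d+1,\dots,n-1\}$ and $\sigma\in\{\pm1\}$ uniformly, and let $v=e_u+\sigma e_{u+1}$. With $\eta=n^{-6}$ and $\Delta=n^{-7}$, put
$$K_0=\Psi^T\Psi+\eta(\Psi^TE+E^T\Psi)+10N\eta^2I,\qquad K=K_0+\Delta vv^T.$$
The kernel matrix is $K$. With probability $1-o(1)$ we have $\|E\|^2\le9N$, and we then call $E$ good. For good $E$,
$$K_0=(\Psi+\eta E)^T(\Psi+\eta E)+\eta^2(10NI-E^TE)\succeq N\eta^2I,$$
and $\|K\|=O(N)$. As $\bar A^T\bar A$ is a sum of principal submatrices of $K$, the promise holds.

\emph{The solution depends on $\sigma$.} Assume $E$ is good. Identify $x$ with the polynomial $f(z)=1-\sum_ix_iz^i$, and let $\|f\|$ be the norm of its coefficient vector. Let $f^{(t)}\in\R^N$ have the $i$-th coefficient of $f$ in position $t-i$. Then
\begin{align}\label{eqn:cost}
F(x)=\sum_{t=d+1}^N(f^{(t)})^TK_0f^{(t)}+\Delta\|(1+\sigma z)f\|^2.
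\end{align}
Call $x$ bad for $\sigma$ if $\|(1+\sigma z)f\|^2\ge2$. In that case $F(x)\ge2\Delta$. Since $\|(1+z)f\|^2+\|(1-z)f\|^2=4\|f\|^2\ge4$, every $x$ is bad for at least one sign.

We claim that $\min F\le1.2\Delta$, so that a bad $x$ is an incorrect output. Let $\gamma=1/(100k)$, and define
$$\psi(z)=\frac{1-z}{1-(1-\gamma)z},\qquad g(z)=\frac1{1+(1-\gamma)\sigma z}\prod_{j=1}^k\psi(e^{i\theta_j}z)\,\psi(e^{-i\theta_j}z).$$
The function $g$ has real Taylor coefficients, $g(0)=1$, and $g(e^{\pm i\theta_j})=0$. Every point of the disk $|z|\le1+\gamma/2$ is closer to $1$ than to $1/(1-\gamma)$. So on this disk $|\psi|\le1/(1-\gamma)$, which gives
$$|(1+\sigma z)g(z)|\le(1-\gamma)^{-2k-1}\le1.04,\qquad|g(z)|=O(1/\gamma).$$
Let $f$ be the Taylor polynomial of $g$ of degree $d$. By Cauchy's estimate, for small $c$ the omitted coefficients have absolute sum $O(\gamma^{-2})(1+\gamma/2)^{-d}\le n^{-20}$. Hence $\|(1+\sigma z)f\|^2\le1.1$, $\|f\|=O(n)$, and $\|\Psi f^{(t)}\|\le n^{-20}$. The sum in (\ref{eqn:cost}) is then $O(n^{-8})=o(\Delta)$, which proves the claim.

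\emph{The perturbation is hidden.} We now drop the conditioning on $E$. Fix $u$, $\sigma$, and the algorithm's coins. Call a query $(i,j)$ relevant if $i$ or $j$ lies in $\{u,u+1\}$. Halt the algorithm just before its $(s-1)$-st relevant query. Each answer is a known constant plus a linear functional of $E$, and under $K$ it is shifted by $\Delta v_iv_j$.

Consider any possible sequence of queries of the halted algorithm. The indices $u$ and $u+1$, together with the indices in relevant queries, form a set $I$ of size at most $s$. So there is a vector $a$ with $\Psi^Ta=v$ on $I$ and $\|a\|\le2\|v\|$. Put $E'=\frac{\Delta}{2\eta}av^T$. Then $\|E'\|_F\le2/n$, and every query $(i,j)$ in the sequence satisfies
$$\eta(\Psi^TE'+E'^T\Psi)_{ij}=\Delta v_iv_j.$$
For a query that is not relevant, both sides are zero. Thus each shift is the value of the corresponding functional at $E'$.

Orthonormalize the functionals in the order in which they are queried. If a functional depends linearly on earlier ones, its answer is determined by the earlier answers, in the same way under $K_0$ and $K$. Any other query reveals a variable that, given the past, is $\mathcal N(0,1)$ under $K_0$ and $\mathcal N(\mu_l,1)$ under $K$. Here $\mu_l$ is determined by the queries made so far, and it equals the value of the $l$-th orthonormal functional at $E'$. By Bessel's inequality, $\sum_l\mu_l^2\le4/n^2$ along every sequence. By the chain rule, the relative entropy between the two halted transcripts is at most $2/n^2$. By Pinsker's inequality, their total variation distance is at most $1/n$.

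\emph{Conclusion.} Suppose the algorithm makes at most $ns/1000$ queries. When it is run on $K_0$ without halting, its queries and output are independent of $u$ and $\sigma$. Each query is relevant for at most four values of $u$, out of at least $n/2$. By Markov's inequality, it would be halted with probability at most $0.02$. Its output is bad for $\sigma$ with probability at least $1/2$. So on $K$, with probability at least $0.48-o(1)>1/3$, the matrix $E$ is good and the output is incorrect. The algorithm therefore needs more than $ns/1000=\Omega(nd/\log^5n)$ queries.
\end{proof}

\end{document}
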